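# Minimal Memory for Correction by One Threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

A correctable visual memory compresses candidate scene states before a later observation rules some of them out. For two attributes and observation margin $\gamma\asymp\sqrt q$, Zhang, Tian, Wang and Song showed that correction raises the cost of image precision $q$ from $O(q^{-1})$ to $\Theta(q^{-5/4})$ bits. Their hard observations isolate a small region. We ask what a correction costs when it is one linear threshold whose direction is unknown during encoding.

For long insertion streams with two attributes, no actions, renderers of bounded curvature and a fixed disagreement bound, we determine the memory for every margin $\gamma\ge q$, up to a factor $q^{o(1)}$. It is $\gamma^{-5/4}q^{-1/2}$ for $\gamma\le q^{2/3}$, then $\gamma^{-2}$ up to $\gamma=\sqrt q$, and $q^{-1}$ beyond. The polynomial overhead therefore disappears at $\gamma\asymp\sqrt q$, although two thresholds restore it. The upper bound rests on a covering theorem for points beside empty corridors. The lower bound uses algebraic integers in totally real fields.

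## 1. Introduction

A later view often supplies one comparison. It may show that a cup is left of an apple, or that an object has not crossed an occluding edge. Such a view cuts the state space along a line. A memory written earlier must be ready for the cut without knowing its position or direction.

Zhang et al. [1] determine the memory needed for dense archives under arbitrary corrections with a margin. Their lower bound hides an independent convex shape in every small region and uses the correction to isolate that region.

One threshold is more constrained. Its margin must hold along the whole line, so reading one region requires an empty corridor across the archive. Candidates that carry information block the corridors needed to read other candidates. How much memory does one threshold require?

The answer is governed by point–line incidence geometry. In the model of [1] with two attributes, no actions, bounded curvature and a fixed disagreement bound, this paper makes three contributions:

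- It determines the deterministic and randomized memory for long streams under one threshold, up to $q^{o(1)}$, at every margin $\gamma\ge q$. There are three regimes. In the middle one, greater image precision has no polynomial cost.
- It proves a covering theorem for empty corridors and derives coresets for nearest neighbors in a query half-plane with a margin.
- It shows that, for $q\le\gamma\le c\sqrt q$, two axis-parallel thresholds already require the full memory of arbitrary correction.

## 2. Related Work

**Correctable memory.** The model, the law for arbitrary corrections and the decoding of bits from an oracle midpoint come from [1]. That law gives the previous upper bound for thresholds. We improve it by a polynomial factor throughout $q\le\gamma\le c\sqrt q$.

**Geometric summaries.** We use convex approximation [2] and merge-and-reduce for coresets [3, 4]. Aronov et al. [5] study exact half-plane proximity queries for points in convex position. Here the points are arbitrary, the answers are approximate, and the cost is the number of points retained.

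**Incidence lower bounds.** The high-low method originates with Roth [6] and, independently, Guth, Solomon and Wang [7]. Cohen, Pohoata and Zakharov [8] used it to show that at most $r^{-3/2-o(1)}$ points in the unit square can each have a private $r$-tube. Their phase-space boxes, uniform subfamilies, branching functions and two-step incidence estimates provide the framework for Theorem 3. Our application needs a different conclusion: a bound on the product of two covering numbers, at a thickness below a prescribed scale.

**Algebraic constructions.** Building on the parabola construction of Hunter et al. [9], Pohoata [10] showed that the exponent $3/2$ is sharp. We use two ideas from that proof: the field norm separates points from lines, and a positive quadratic form in the conjugates limits incidences. Our construction keeps several incidences at each point and turns each into a separately readable bit.

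## 3. The Threshold Correction Problem

### 3.1 Candidates, thresholds and excess

States lie in $X=[0,1]^2$. An archive $V\subset X$ arrives through at most $n$ insertions, with no intervening actions. After encoding, the readout receives a closed correction $C\subseteq X$ and frame renderers $G_j:X\to[0,1]^{P_j}$. Every pixel has gradient norm at most $J$ and an $M$-Lipschitz gradient. With $\|y\|_P=\|y\|_2/\sqrt P$, put

$$
L^C(V,x)=\max_{u\in V\cap C}\max_j\|G_j(u)-G_j(x)\|_{P_j}^2,
\qquad
F^C(V)=\min_{y\in C}L^C(V,y).
$$

The readout chooses $x\in C$ and incurs the *excess* $L^C(V,x)-F^C(V)$.

A correction is *$\gamma$-stable* if no candidate can change its membership by moving less than $\gamma$ within $X$. A *threshold* is the intersection of $X$ with a closed half-plane.

### 3.2 What is counted

The encoder retains at most $B$ bits between insertions and cannot replay them. Computation is unrestricted. The excess must be at most $\delta$ whenever $C$ is a $\gamma$-stable threshold, $V\cap C\ne\varnothing$ and $F^C(V)\le\sigma^2$. A randomized encoder must meet this bound in expectation for each fixed stream and query. Write $B^{\rm det}$ and $B^{\rm rand}$ for the least budgets.

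We fix $\sigma,J,M>0$ and put $q=\delta/\sigma$. Constants in $\lesssim$ may depend on these fixed parameters. We write $A\lessapprox A'$ if $A\le K_\eta\gamma^{-\eta}A'$ for every $\eta>0$.

## 4. Memory Needed for One Threshold

### 4.1 The memory law

Define

$$
\Phi(q,\gamma)=
\begin{cases}
\gamma^{-5/4}q^{-1/2},& q\le\gamma\le q^{2/3},\\
\gamma^{-2},& q^{2/3}\le\gamma\le q^{1/2},\\
q^{-1},& q^{1/2}\le\gamma\le1.
\end{cases}
$$

**Theorem 1 (Threshold correction memory).** *In the model of Sec. 3, fix $\eta>0$. For all sufficiently small $q$, all $\gamma\in[q,1]$ and all $n\ge q^{-2}$,*

$$
q^{\eta}\,\Phi(q,\gamma)\le B^{\rm rand}\le B^{\rm det}\le q^{-\eta}\,\Phi(q,\gamma).
$$

*The upper bound holds at every prefix of a stream of any length.*

For small fixed $\sigma$ and dense archives, arbitrary corrections cost $\Theta(\gamma^{-3/2}q^{-1/2})$ bits when $q\le\gamma\le c\sqrt q$ [1]. Supplement Sec. D.3 proves the same lower bound for two thresholds. The table compares the exponents of $1/q$.

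| Correction | $\gamma=q$ | $\gamma=q^{2/3}$ | $\gamma=c\sqrt q$ |
|---|---|---|---|
| None | $1$ | $1$ | $1$ |
| **One threshold** | $\mathbf{7/4}$ | $\mathbf{4/3}$ | $\mathbf 1$ |
| Two thresholds, or arbitrary | $2$ | $3/2$ | $5/4$ |

### 4.2 A code that retains few candidates

A function of bounded curvature lies above a tangent paraboloid at every point. It therefore suffices to preserve squared distances from probes to the surviving candidates.

**Theorem 2 (Half-plane coresets).** *Let $0<\gamma^2\le\epsilon\le\gamma\le1$, and let $V$ be a finite subset of a disc $\mathbb D$ of diameter one. There is $S\subseteq V$ with*

$$
|S|\lessapprox\min\{\gamma^{-2},\ \gamma^{-5/4}\epsilon^{-1/2}\}
$$

*such that*

$$
\operatorname{dist}(z,S\cap C)^2\le\operatorname{dist}(z,V\cap C)^2+\epsilon
$$

*for every $z\in\mathbb D$ and every closed half-plane $C$ whose boundary is at distance at least $\gamma$ from $V$.*

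Its proof uses the following description of corridors. A *flag* consists of a point $(a,b)\in[0,1]^2$ and a line of slope $c\in[-1,1]$. A finite family of flags is *$(t,\gamma)$-clear* if each point is within vertical distance $t$ of its own line and at vertical distance at least $\gamma$ from every line, including its own.

For $0<u,w\le1$, the *$(u,w)$-boxes* partition flags according to

$$
\lfloor a/u\rfloor,\qquad j=\lfloor c/w\rfloor,\qquad
\lfloor(b-jwa)/(uw)\rfloor .
$$

Such a box has length $u$, slope range $w$ and thickness $uw$. Let $N_{\mathcal F}(u,w)$ count the boxes meeting a family $\mathcal F$.

**Theorem 3 (Corridor covering).** *For every $\eta>0$ there is $K_\eta$ with the following property. Let $0<\gamma\le t\le\beta^2\le1$, and let $\mathcal F$ be $(t,\gamma)$-clear. Then there are $\mathcal F'\subseteq\mathcal F$, $w\in[\beta,1]$ and $v\in[\gamma,\beta w]$ such that $|\mathcal F|\le K_\eta\gamma^{-\eta}|\mathcal F'|$ and*

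$$
N_{\mathcal F'}\!\left(\frac vw,\,w\right)\,
N_{\mathcal F'}\!\left(w,\,\frac{\max\{v,t\}}w\right)
\le K_\eta\gamma^{-\eta}v^{-3}.
$$

### 4.3 Why one threshold changes the cost

Information on a convex arc requires both length and turning angle. The first factor in Theorem 3 controls the total length available to an archive. The second controls the total angle visible from its corridors. Arbitrary corrections allow both to be maximal, whereas empty corridors bound their product.

The converse places about $\gamma^{-7/4}$ clusters at algebraic sites. Each cluster has about $\sqrt{\gamma/q}$ vertices, read through corridors of different slopes. The construction works until $q=\gamma^{3/2}$, where it holds $\gamma^{-2}$ bits. Theorem 2 shows that no archive does polynomially better until $q$ falls below $\gamma^2$.

## 5. Conclusion

For two attributes, static streams and bounded curvature, one threshold has a three-regime memory law at margins $\gamma\ge q$. At $\gamma\asymp\sqrt q$, polynomial correction overhead first appears with the second threshold. Smaller margins, higher dimensions, streams with actions and the size of the $q^{o(1)}$ factor are not settled here.

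---

# Supplementary Material

Section A proves Theorem 3, and Section B proves Theorem 2. Section C constructs the encoder. Section D proves the lower bounds.

## A. Families of Empty Corridors

### A.1 Boxes and two cited estimates

Two flags in one $(u,w)$-box satisfy

$$
|a'-a|\le u,\qquad |c'-c|\le w,\qquad |b'-b-c(a'-a)|\le2uw. \tag{A.1}
$$

Conversely, the flags satisfying (A.1) up to constant factors, relative to a fixed flag, meet $O(1)$ boxes. Hence, for $u'\le u$ and $w'\le w$,

$$
N(u,w)\lesssim N(u',w')\lesssim\left(\frac{uw}{u'w'}\right)^2N(u,w). \tag{A.2}
$$

The map $(a,b)\mapsto(a/u,(b-jwa)/(uw))$, followed by a translation, *rescales* a box to the unit square. It divides vertical distances by $uw$. Up to bounded overlap, it takes $(uu',ww')$-boxes to $(u',w')$-boxes.

**Lemma A.1 (High-low inequality [8, Theorem 1.7]).** *Let $P$ and $\mathcal L$ be finite multisets of points and lines with bounded coordinates, slopes and intercepts. Let $M_P(r)$ be the largest number of points in a square of side $r$. Define $M_{\mathcal L}(r)$ likewise in slope–intercept coordinates. Suppose all vertical point–line distances are at least $\gamma$. For $\gamma\le\Delta\lesssim1$, the number $I(\Delta)$ of pairs within vertical distance $\Delta$ satisfies*

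$$
I(\Delta)\lesssim\Delta\sqrt{|P||\mathcal L|}
\sum_{\substack{r=2^{-k}\Delta\ge\gamma\\ k\ge0}}
r^{-3/2}\sqrt{M_P(r)M_{\mathcal L}(r)} .
$$

The cited theorem concerns a smoothed count $\tilde I$. It bounds $|\tilde I(r)/r-\tilde I(r/2)/(r/2)|$ by a constant times $r^{-3/2}(|P||\mathcal L|M_P(r)M_{\mathcal L}(r))^{1/2}$. The stated form follows by telescoping, because $I(\Delta)\le\tilde I(4\Delta)$ and $\tilde I$ vanishes below a constant multiple of $\gamma$.

**Lemma A.2 (Private tubes [8, Theorem 1.1]).** *Let $p_1,\dots,p_k\in[0,1]^2$, and let $T_i$ be the $r$-neighborhood of a line through $p_i$. If $p_j\notin T_i$ whenever $i\ne j$, then $k\le r^{-3/2-o(1)}$ as $r\to0$.*

### A.2 Proof of Theorem 3

Suppose the theorem fails for some $\eta$, and take a sequence of counterexamples with $K_\eta\to\infty$. All covering numbers involved are $O(\gamma^{-4})$, so $\gamma\to0$. After passing to a subsequence,

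$$
t=\gamma^{\tau+o(1)},\qquad \beta=\gamma^{\bar r+o(1)},\qquad 0\le2\bar r\le\tau\le1 .
$$

**A uniform subfamily.** Let $m\to\infty$ sufficiently slowly. Consider the $k=(m+1)^2$ partitions into $(\gamma^x,\gamma^y)$-boxes with $x,y\in\{0,1/m,\dots,1\}$.

Discard flags lying in any box with fewer than $\gamma^5|\mathcal F|$ members. This removes an $O(k\gamma)$ fraction. Classify the remaining flags by the dyadic sizes, in $\mathcal F$, of their $k$ boxes. Keep the largest class, which has $\theta|\mathcal F|$ members with $\theta=\gamma^{o(1)}$.

Now repeatedly empty any box that retains less than a fraction $\theta/(2k)$ of its original members. Each partition causes at most $\theta|\mathcal F|/(2k)$ deletions. The surviving family $\mathcal F'$ has at least $\theta|\mathcal F|/2$ members. In each partition, its nonempty boxes have equal sizes up to $\gamma^{-o(1)}$.

By (A.2) and compactness, we may assume that

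$$
\frac{\log N_{\mathcal F'}(\gamma^x,\gamma^y)}{\log(1/\gamma)}\longrightarrow g(x,y)
$$

uniformly on $[0,1]^2$. The function $g$ is nondecreasing and $2$-Lipschitz in each variable, and $g(0,0)=0$.

Put $\mathsf m(x,y)=\gamma^{g(x,y)}|\mathcal F'|$. Every $(\gamma^x,\gamma^y)$-box has at most $\gamma^{-o(1)}\mathsf m(x,y)$ members. At mesh points, every nonempty box has at least $\gamma^{o(1)}\mathsf m(x,y)$ members.

**An inequality for $g$.** For $z=(x,y)$ with $x+y<\tau$, and for $0\le s\le1-x-y$, define

$$
\begin{aligned}
E_z(s)&=g(x+s,y)+g\bigl(x,\min\{y+s,\tau-x\}\bigr)-2g(z)-3s,\\
D_z(s)&=g(x+s,y+s)-g(z)-3s .
\end{aligned}
$$

We claim that, whenever $s>0$ and $x+y+s<\tau$,

$$
\min_{s\le s'\le1-x-y}E_z(s')\le2\bigl(E_z(s)-D_z(s)\bigr). \tag{A.3}
$$

Round $x,y,s$ to the mesh, which changes all exponents by $o(1)$. Put $u=\gamma^x$, $w=\gamma^y$ and $\Delta=\gamma^s$. Let $Y$ be the contents of a nonempty $(u,w)$-box. Call $(u\Delta,w)$-boxes *cells* and $(u,w\Delta)$-boxes *tubes*. Let $Y^*$ contain all flags of $\mathcal F'$ in cells or tubes that meet $Y$. Then $|Y^*|\le\gamma^{-o(1)}\mathsf m(z)$.

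The intersection of a cell and a tube meets $O(1/\Delta)$ boxes of type $(u\Delta,w\Delta)$. Thus at least

$$
\gamma^{o(1)}\Delta\,\mathsf m(z)/\mathsf m(x+s,y+s)
$$

cell–tube pairs share a flag of $Y$. For such a pair, (A.1) puts every point of the cell within $5uw\Delta+t\le6uw\Delta$ of every line of the tube. After rescaling, the points and lines of $Y^*$ therefore satisfy

$$
I(6\Delta)\ge\gamma^{E_z(s)-D_z(s)+o(1)}\Delta\,\mathsf m(z)^2 .
$$

For $r=\gamma^{s'}$, the flags counted by $M_P(r)$ meet $O(1)$ boxes of type $(ur,w)$. Those counted by $M_{\mathcal L}(r)$ meet $O(1)$ boxes of type $(u,\max\{wr,t/u\})$. Lemma A.1, with clearance $\gamma/(uw)$, gives

$$
I(6\Delta)\le\gamma^{\frac12\min_{s'}E_z(s')-o(1)}\Delta\,\mathsf m(z)^2 .
$$

Comparing exponents proves (A.3).

**Choosing the scales.** If $g(\bar r,\bar r)\le3\bar r$, then $w=\beta$ and $v=\beta^2$ satisfy the theorem, a contradiction. Otherwise fix $\kappa>0$, small compared with $\eta$, such that $g(\bar r,\bar r)>3\bar r+4\kappa$.

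By the theorems of Rademacher and Fubini, there is $\xi\in(0,\min\{\kappa,\bar r\})$ such that $g$ is differentiable at $(r,r-\xi)$ for almost every $r\in[\xi,\bar r]$. Put

$$
\psi(r)=g(r,r-\xi)-(3+\kappa)r .
$$

Then $\psi(\xi)<0$ and $\psi(\bar r)>\kappa$. For each level in $(0,\kappa)$, take the last $r\le\bar r$ at which $\psi$ attains that level. These values do not form a null set, since the Lipschitz function $\psi$ maps them onto an interval. Choose one for which $g$ is differentiable at $z=(r,r-\xi)$. Then $r<\bar r$ and

$$
g(z)\le3r+2\kappa,\qquad D_z(s)\ge\kappa s\quad(0\le s\le\bar r-r). \tag{A.4}
$$

Inequality (A.3) applies for all $0<s\le\bar r-r$, because $2r-\xi+s<2\bar r\le\tau$.

Differentiability gives $E_z(s)-D_z(s)=o(s)$ as $s\to0$. Choose $s_0\in(0,\bar r-r)$ with $E_z(s_0)-D_z(s_0)\le\kappa s_0/2$. Let $s$ minimize $E_z$ on $[s_0,1-2r+\xi]$. Applying (A.3) at $s_0$ gives

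$$
E_z(s)\le\kappa s_0 .
$$

If $s\le\bar r-r$, applying (A.3) at $s$ gives $E_z(s)\ge2D_z(s)\ge2\kappa s_0$, which is impossible. Hence $s>\bar r-r$. By (A.4),

$$
g(r+s,r-\xi)+g\bigl(r,\min\{r-\xi+s,\tau-r\}\bigr)\le3(2r+s)+5\kappa .
$$

Take $w=\gamma^r$ and $v=\max\{\gamma,\gamma^{2r+s}\}$. Eventually $w\ge\beta$ and $v\le\beta w$. Since $\xi<\kappa$ and $g$ is Lipschitz, the product in Theorem 3 is at most $\gamma^{-O(\kappa)}v^{-3}$. This is again a contradiction. ∎

### A.3 A heavy box

We also need the following variant of the bound in [8].

**Corollary A.3.** *Let $t\le1$ and $\eta>0$. In every $(t,t/16)$-clear family, some $(u,t/u)$-box with $t\le u\le1$ contains a fraction at least $c_\eta t^{3/2+\eta}$ of the flags.*

*Proof.* Apply Theorem 3 with $\beta=\sqrt t$ and use the smaller covering number. For any fixed $\eta'>0$, this gives a $(u,w)$-box with $t\le uw\le\sqrt t$ that contains a fraction $\gtrsim t^{\eta'}(uw)^{3/2}$. If the thickness is below $t$, we first enlarge the box by a factor at most $16$.

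Rescaling gives a $(t_1,t_1/16)$-clear family with $t_1=t/(uw)\ge\sqrt t$. After $j$ rounds, $t_j\ge t^{2^{-j}}$. Finish by taking the fullest of the $O(t_j^{-2})$ boxes of type $(t_j,1)$. The retained fraction is $\gtrsim t^{3/2+2\eta'}t_j^{1/2}$, and the retained flags meet $O(1)$ original boxes of one type $(u,t/u)$. Take $\eta'$ small and $j$ large. ∎

## B. Half-Plane Coresets

A coreset for error $\gamma^2$ also works for every larger error. To prove Theorem 2, it suffices to obtain size $\lessapprox\gamma^{-5/4}\epsilon^{-1/2}$ in general and size $\lessapprox\gamma^{-2}$ when $\epsilon=\gamma^2$. A contribution $O(\gamma^{-1}\epsilon^{-1/2})$ is acceptable in both cases. Place $\mathbb D$ inside $[0,1]^2$.

### B.1 Selecting the points

**Near probes.** Cover $\mathbb D$ by squares of diameter $\sqrt\epsilon/21$. In each square, retain candidates whose convex hull is within $\gamma/2$ of all candidates there. Planar convex approximation [2, 4] needs $O((\sqrt\epsilon/\gamma)^{1/2})$ points per square. The total is $O(\epsilon^{-3/4}\gamma^{-1/2})$, which is acceptable.

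If a candidate survives a permitted half-plane, so does a retained point of its square. This handles all queries with $\operatorname{dist}(z,V\cap C)\le10\sqrt\epsilon$.

**Far probes.** A *record* is a triple $(p_i,C_i,z_i)$ in which $(C_i,z_i)$ is a permitted query, $p_i$ is nearest to $z_i$ in $V\cap C_i$, and $|p_i-z_i|>10\sqrt\epsilon$. Put

$$
e_{ij}=|p_j-z_i|^2-|p_i-z_i|^2 .
$$

Two records are *interchangeable* if $p_j\in C_i$, $p_i\in C_j$ and $e_{ij}+e_{ji}\le\epsilon$. Both errors are then nonnegative, so either point answers both queries.

Retain the points of a maximal family $\mathcal F$ of pairwise non-interchangeable records. It is finite because its points are distinct. It remains to bound $|\mathcal F|$, and we may split $\mathcal F$ into polylogarithmically many classes.

After splitting and rotating about the center of $\mathbb D$, write

$$
p_i=(a_i,b_i),\qquad z_i-p_i=\rho_i(-m_i,1),
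$$

where $|m_i|\le1/20$, $\rho\le\rho_i\le2\rho$ and $4\sqrt\epsilon\le\rho\le1$. Optimality of $p_i$ gives

$$
h_i(u):=b-b_i-m_i(a-a_i)\le\frac{|u-p_i|^2}{2\rho}
\quad\text{for }u=(a,b)\in V\cap C_i. \tag{B.1}
$$

### B.2 Chains

A *chain* is a subfamily in which $p_j\in C_i$ and $|p_i-p_j|\le\rho$ for all $i,j$. Put $\mu_i=3a_i-\rho m_i$.

**Lemma B.1.** *Distinct records of a chain satisfy*

$$
|b_j-b_i|\le1.1\,|a_j-a_i|,\qquad (a_j-a_i)(\mu_j-\mu_i)>\epsilon/4 .
$$

*If its $a$-values and $\mu$-values span intervals of lengths $A$ and $A'$, the chain has at most $1+2\sqrt{AA'/\epsilon}$ records.*

*Proof.* Let $d=a_j-a_i\ge0$. Applying (B.1) in both directions gives

$$
|b_j-b_i|\le d/20+(d+|b_j-b_i|)/2 ,
$$

which proves the first inequality. In particular, $|p_j-p_i|^2\le3d^2$. Since $e_{ij}=|p_j-p_i|^2-2\rho_ih_i(p_j)\ge0$,

$$
\frac{\epsilon}{2\rho}<\frac{e_{ij}}{\rho_i}+\frac{e_{ji}}{\rho_j}
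\le\frac{6d^2}{\rho}-2(m_j-m_i)d=\frac{2d(\mu_j-\mu_i)}{\rho}.
$$

For the count, apply Cauchy–Schwarz to consecutive records. ∎

A *small square* is a grid square of side $\gamma/2$. Its records form a chain of size $O(1+\sqrt{\gamma\rho/\epsilon})$.

Call a record *flat* if $C_i$ is the region below a line of slope $|c_i|\le1/10$, and $p_i$ has vertical depth $t_i\le\rho/2$ below that line.

For any other record, either $C_i$ contains the disc of radius $\rho/3$ about $p_i$, or the outer normal of $C_i$ makes an angle $\gtrsim1$ with $z_i-p_i$. In both cases, some open sector with apex $p_i$, aperture $\gtrsim1$ and radius $\gtrsim\rho$ lies in $C_i$ and is closer to $z_i$ than $p_i$ is. This sector contains no candidate.

Split these records into $O(1)$ classes by sector direction. Within a square whose side is a small multiple of $\rho$, the points of one class lie on a Lipschitz graph. Thus nonflat records meet $O(1/(\rho\gamma))$ small squares. Their number is

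$$
O\!\left(\frac{1+\sqrt{\gamma\rho/\epsilon}}{\rho\gamma}\right)=O(\gamma^{-1}\epsilon^{-1/2}).
$$

From now on all records are flat.

### B.3 Squares and strips

Split again so that $t/2\le t_i\le t$, with $\gamma\le t\le\rho$. Put $\Theta=\max\{t\rho,\epsilon\}$. Let $\Lambda$ be the least number $2^k\sqrt\Theta$, $k\ge0$, that is at least $\rho|m_i-c_i|$. After a further split, $\Lambda$ is common to all records. Define

$$
\lambda=\Theta/\Lambda,\qquad\beta=t/\lambda,\qquad W=\sqrt{\Theta/\epsilon}.
$$

Since $t\rho\le\Theta\le\min\{t,\rho^2\}$,

$$
t\le\lambda\le\Lambda\le\rho,\qquad
\max\{\sqrt t,\Lambda\}\le\beta\le\Lambda/\rho\le1. \tag{B.2}
$$

The flags $(p_i,\partial C_i)$ form a $(t,\gamma)$-clear family.

For $t\le u\le\lambda$, (A.1) shows that each $(u/100,t/u)$-box is a chain. Its $\mu$-range is $O(u+\rho t/u+\Lambda)$. Lemma B.1 gives

$$
\text{every }(u,t/u)\text{-box with }t\le u\le\lambda\text{ holds }O(W)\text{ records.} \tag{B.3}
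$$

A *window* is a grid square of side $\lambda/100$. A *strip* is a nonempty set consisting of the records in one window and one $(\lambda/100,\beta)$-box. Each strip is a chain with $\mu$-range $O(\Lambda)$ and $O(W)$ records.

**Lemma B.2.** *If $\Lambda\le w\le1$ and $t/w\le\omega\le\beta$, a $(w,\omega)$-box meets $O(w^2\omega/(\Lambda t))$ strips.*

*Proof.* Treat records with $m_i\le c_i$; the others are symmetric under horizontal reflection. Quarter the slope interval, and let $c_*$ be the lower endpoint of one quarter. Split by $a$ into intervals of length $\Lambda/8$, and by $b-c_*a$ into intervals of length $t/2$. This produces $O((w/\Lambda)(w\omega/t))$ classes. It suffices to show that each has $a$-range $O(\lambda)$.

If $\Lambda=\sqrt\Theta$, then $\Lambda=\lambda$ and the claim is immediate. Otherwise put $\alpha=\Lambda/\rho\ge\omega$. Then $c_i-m_i>\alpha/2$, so $c_*-m_i\ge\alpha/4$.

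For two records of one class, let $d=a_j-a_i\ge0$. We have $b_j-b_i-c_id\le t/2$, so $p_j\in C_i$. By (B.1),

$$
\frac{\alpha d}4-\frac t2\le h_i(p_j)\le\frac{2d^2+t^2}{2\rho}\le\frac{\alpha d}8+\frac t2 .
$$

Hence $d\le8t/\alpha\le8\lambda$. ∎

Apply Theorem 3 with this $\beta$, and replace $\mathcal F$ by the resulting subfamily. Let $N_{\rm sq}$ and $N_{\rm st}$ count its occupied small squares and its strips.

A $(v/w,w)$-box meets $O(v^2/(w\gamma^2))$ small squares. By (B.2) and Lemma B.2, a $(w,\max\{v,t\}/w)$-box meets $O(w\max\{v,t\}/(\Lambda t))$ strips. Therefore

$$
N_{\rm sq}N_{\rm st}\lessapprox\frac1{\gamma^2\Lambda\min\{v,t\}}\le\frac1{\gamma^3\Lambda}. \tag{B.4}
$$

### B.4 The bound $\gamma^{-5/4}\epsilon^{-1/2}$

Every small square and every strip holds $O(W)$ records. Thus (B.4) gives

$$
|\mathcal F|\lessapprox\gamma^{-3/2}\Lambda^{-1/2}W. \tag{B.5}
$$

If $\Theta=\epsilon$, the right side is at most $\gamma^{-3/2}\epsilon^{-1/4}\le\gamma^{-5/4}\epsilon^{-1/2}$.

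Suppose instead that $\Theta=t\rho$, so $\beta=\Lambda/\rho$. Let the *lowered line* of record $i$ have slope $c_i$ and pass $3t/16$ above $p_i$. Every candidate $u$ in the window of $p_i$ is at vertical distance at least $t/16$ from this line. Otherwise $u\in C_i$ and

$$
h_i(u)\ge\frac t8-\frac{\beta\lambda}{100}>\frac t{10},
\qquad
\frac{|u-p_i|^2}{2\rho}\le\frac{\lambda^2}{10^4\rho}\le\frac t{10^4},
$$

contradicting (B.1).

After dilation by $1/\lambda$, the points and lowered lines in one window form a $(\beta,\beta/16)$-clear family. Corollary A.3 and (B.3) bound its size by $\lessapprox\beta^{-3/2}W$. Summing over the $O(\lambda^{-2})$ windows gives

$$
|\mathcal F|\lessapprox\lambda^{-1/2}t^{-3/2}W .
$$

Multiply by (B.5), and use $\lambda\Lambda=t\rho$:

$$
|\mathcal F|^2\lessapprox\rho^{1/2}\gamma^{-3/2}t^{-1}\epsilon^{-1}\le\gamma^{-5/2}\epsilon^{-1}.
$$

### B.5 The bound $\gamma^{-2}$

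Let $\epsilon=\gamma^2$. Then $\Theta=t\rho$, so the lowered lines are available. A *group* is a nonempty intersection of a strip with a small square. We first bound the number $I$ of groups and then their total size.

**The number of groups.** In one window, choose one record's point from each occupied small square and one lowered line from each strip. Dilate by $1/\lambda$. All point–line distances are at least $\beta/16$, and each group gives a distinct pair at distance $O(\beta)$.

Before dilation, the records in any square of side $t/4$ form a chain. By Lemma B.1 they meet $O(t/\gamma)$ small squares. Hence $M_P(r)\lesssim t/\gamma$ for $r\asymp\beta$. Lines counted by $M_{\mathcal L}(r)$ come from $O(1)$ strips, so $M_{\mathcal L}(r)\lesssim1$.

Apply Lemma A.1 and sum over windows by Cauchy–Schwarz. Each small square meets $O(1)$ windows, so (B.4) gives

$$
I\lesssim\sqrt{\frac{t}{\beta\gamma}N_{\rm sq}N_{\rm st}}
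\lessapprox\gamma^{-2}\sqrt{\lambda/\Lambda}\le\gamma^{-2}.
$$

**Their total size.** Let $A_k,A_k'$ be the lengths of the $a$-interval and $\mu$-interval spanned by group $k$. Within a chain, $\mu$ increases with $a$. Two groups in one chain therefore have intersecting $a$-intervals exactly when they have intersecting $\mu$-intervals.

In one strip, each $a$-interval meets $O(1)$ others, because the points lie on a Lipschitz graph. The $\mu$-intervals thus have bounded overlap, and their lengths sum to $O(\Lambda)$.

In one small square, suppose two $\mu$-intervals intersect. Each has length $O(\Lambda)$, so the corresponding values of $m$, and hence of $c$, differ by $O(\Lambda/\rho)=O(\beta)$. Only $O(1)$ strips through the square have slopes in such a range. The $a$-intervals thus have bounded overlap, and their lengths sum to $O(\gamma)$.

Lemma B.1, Cauchy–Schwarz and (B.4) now give

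$$
|\mathcal F|\le I+\frac2{\sqrt\epsilon}\sum_k\sqrt{A_kA_k'}
\lesssim I+\frac1\gamma\sqrt{\gamma N_{\rm sq}\cdot\Lambda N_{\rm st}}
\lessapprox\gamma^{-2}.
$$

This completes the proof of Theorem 2. ∎

## C. A Finite-Bit Encoder

Fix a sufficiently small constant $c_1>0$. Replace $\gamma$ by $\min\{\gamma,\sqrt{c_1q}\}$. This weakens the stability promise and changes $\Phi$ by at most a constant factor.

Round each insertion to a grid in $X$ with $O(q^{-2})$ points and mesh at most $c_1q$. Rounding preserves membership in every stable correction. Let $Z$ be a fixed disc containing all points within $J/M$ of $X$.

### C.1 Candidates near the boundary

Stability concerns motion within $X$, so insertions within $\gamma$ of $\partial X$ need separate treatment. Their rounded positions lie in $O(1/\gamma)$ squares of side $\gamma/4$. The candidates of one square survive or fail together.

In each square, use the $O(m)$ exterior probes of [1, Supplement B], with $m=\lceil\sqrt{\gamma/(c_1q)}\rceil$. Retain a nearest candidate to each probe. By [1, Sec. B.3], every candidate of the square is within $O(\gamma/m^2)$ of the retained hull.

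For $z\in Z$, the function $|u-z|^2$ is affine on the square up to $O(\gamma^2)$. Its minimum is therefore preserved within $O(c_1q)$. This part uses $O(q^{-1}\log(1/q))$ bits.

Every other rounded candidate is at distance at least $\gamma/2$ from the line of a stable threshold.

### C.2 Streams of arbitrary length

Let $K=O(\log(1/q))$ be a positive integer such that the grid has at most $2^K$ points. Put $\gamma_0=\gamma/(4K)$ and $\epsilon=c_1q/K$. After scaling $Z$ to diameter one, Theorem 2 applies with margin $\gamma_0$ and error $\epsilon$. It gives coresets of size $q^{-o(1)}\Phi$.

The encoder must also remember which corridors are blocked.

**Lemma C.1.** *Every set $U$ of grid points has a subset $U'$ of size $q^{-o(1)}\gamma^{-3/2}$ such that $\operatorname{dist}(\ell,U')\le\operatorname{dist}(\ell,U)+\gamma_0$ for every line $\ell$.*

*Proof.* Through each point of $U$, draw lines with directions in a $\gamma_0/4$-net, and thicken them to tubes of half-width $\gamma_0/2$. Any subset of $U$ meeting all these tubes works: translate $\ell$ to its nearest point of $U$ and round its direction.

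Give the tubes nonnegative weights $y_T$ such that each point of $U$ lies in total weight at most one. Select each tube independently with probability $y_T/2$. Discard a selected tube if its base point lies in another selected tube. In expectation, at least $\frac14\sum_Ty_T$ tubes remain. Lemma A.2 gives $\sum_Ty_T\le\gamma_0^{-3/2-o(1)}$.

By linear programming duality and the greedy covering bound [11], some hitting set exceeds this bound by at most a factor $O(\log(1/q))$. ∎

Say that $S$ *$k$-dominates* $U$ if both conditions hold:

1. For every line $\ell$, $\operatorname{dist}(\ell,S)\le\operatorname{dist}(\ell,U)+k\gamma_0$.
2. For every $z\in Z$ and every half-plane $C$ with $\operatorname{dist}(\partial C,S)\ge(k+1)\gamma_0$,
$$
\operatorname{dist}(z,S\cap C)^2\le\operatorname{dist}(z,U\cap C)^2+k\epsilon .
$$

Distances to the empty set are infinite. Domination is preserved by enlarging $S$, increasing $k$ and taking unions.

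To *reduce* $S$, keep its coreset together with the subset from Lemma C.1. The result $S'$ has $q^{-o(1)}\Phi$ points. If $S$ $k$-dominates $U$, then $S'$ $(k+1)$-dominates $U$. Indeed, a line at distance at least $(k+2)\gamma_0$ from $S'$ is at distance at least $(k+1)\gamma_0$ from $S$, so both guarantees apply.

The encoder keeps at most one bucket per level. It ignores a new point if the union of the buckets $K$-dominates that point. Otherwise it accepts the point as a bucket of level zero. Whenever two buckets have the same level, it replaces them by the reduction of their union, one level higher.

A bucket of level $k$ represents $2^k$ accepted points and $k$-dominates them. By induction, no grid point is accepted twice and no level exceeds $K$. The memory is therefore $q^{-o(1)}\Phi$ bits at every prefix.

The current buckets $K$-dominate the accepted points, which in turn $K$-dominate the ignored points. Since $(K+1)\gamma_0\le\gamma/2$, every stable threshold has total squared-distance error at most $2K\epsilon=2c_1q$.

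### C.3 Image accuracy

Let $S$ contain all stored points. Suppose $f$ has gradient norm at most $J$ and an $M$-Lipschitz gradient. For a surviving rounded candidate $p$, put $z=p+\nabla f(p)/M\in Z$. Taylor's inequality gives

$$
f(u)\ge f(p)-\frac M2\bigl(|u-z|^2-|p-z|^2\bigr).
$$

For small $c_1$, the preceding guarantees and the rounding bound imply

$$
\Bigl|\max_{S\cap C}f-\max_{V\cap C}f\Bigr|\le q/8 .
$$

Apply this to $f(u)=P_j^{-1}\langle y,G_j(u)-G_j(x)\rangle$, for all $j$ and all $\|y\|_{P_j}\le1$. It follows that $\sqrt{L^C(S,x)}$ and $\sqrt{L^C(V,x)}$ differ by at most $q/8$ for every $x$.

A minimizer of $L^C(S,\cdot)$ over $C$ therefore has excess at most $\sigma q/2+q^2/16\le\delta$. This proves the upper bound in Theorem 1.

## D. Information Required for Threshold Correction

### D.1 Reading one bit per candidate

The following lemma adapts the midpoint argument of [1].

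**Lemma D.1.** *There is $A_0=A_0(\sigma,J,M)$ such that the following holds for small $q$. Let $p_1,\dots,p_N\in[1/3,2/3]^2$. For each $i$, suppose there are a closed convex correction $C_i$ and a polynomial $f_i$ of degree at most two, with coefficients in $[-2,2]$, such that:*

1. *$C_i$ contains $0$ and $p_i$, and is $\gamma$-stable for $\{0,p_1,\dots,p_N\}$.*
2. *$f_i(p_j)\ge f_i(0)$ for all $j$, and $f_i(p_i)\ge f_i(0)+1/9$.*
3. *$f_i(p_j)\le f_i(p_i)-A_0q$ whenever $j\ne i$ and $p_j\in C_i$.*

*Then every randomized encoder supporting these corrections needs $\Omega(\min\{N,n-1\})$ bits.*

*Proof.* We may assume $N\le n-1$. For independent fair bits, insert $p_i$ if bit $i$ is one and the origin otherwise. End with the origin.

To read bit $i$, use $C_i$ and the one-pixel renderer $G=1/2+\kappa f_i$. A small fixed $\kappa>0$ ensures the range, regularity and disagreement bounds. Put

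$$
r=\frac{G(p_i)-G(0)}2\ge\frac\kappa{18},\qquad e=\frac{\kappa A_0q}4\le\frac r2 .
$$

Because $C_i$ is connected, the oracle attains the midpoint of the surviving intensities. Its loss is $r^2$ when $p_i$ is present and at most $(r-2e)^2$ otherwise.

Declare $p_i$ present if the output $\hat x$ satisfies $G(\hat x)-G(0)\ge r-e$. A wrong answer has loss at least $(r+e)^2$ in the first case and $(r-e)^2$ in the second. Its excess is at least $re/2\ge8\delta$ when $A_0$ is large.

Each bit is thus decoded with error at most $1/8$. Conditioning on the independent random coins, Fano's inequality gives $B\ge(1-h_2(1/8))N$, where $h_2$ is binary entropy. ∎

### D.2 The range $q\le\gamma\le q^{2/3}$

Fix a totally real field $\mathbb K\subset\mathbb R$ of degree $D\ge2$. The fields $\mathbb Q(\cos(2\pi/p))$, for primes $p$, provide arbitrarily large degrees. Constants below may depend on $\mathbb K$.

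For an algebraic integer $x\in\mathbb K$, let $x'\in\mathbb R^{D-1}$ list its images under the other embeddings. Let $\mathcal O(R)$ be the set of algebraic integers with $|x'|\le R$. We use two standard facts.

- A nonzero $x\in\mathcal O(R)$ has $|x|\ge R^{-(D-1)}$, because its norm is a nonzero integer.
- There is $R_0\ge1$ such that, for $R,T\ge R_0$, every interval of length $T$ contains $\gtrsim TR^{D-1}$ elements of $\mathcal O(R)$. This holds because the vectors $(x,x')$ form a full lattice.

Let $A$ be a large constant, and put

$$
R=R_0\bigl(q^{1/2}\gamma^{-3/4}\bigr)^{1/(D-1)}\ge R_0,\qquad
\lambda_1=A\sqrt q,\qquad
\lambda_2=\frac{Aq}{10R_0\sqrt\gamma}.
$$

Also put $\Gamma=\lambda_2(6R^2)^{-(D-1)}$. Then $\Gamma=c_{\mathbb K}A\gamma$ for a constant $c_{\mathbb K}>0$.

**Sites.** A site is a pair $(x,y)\in\mathcal O(R)\times\mathcal O(R^2)$ with $(\lambda_1x,\lambda_2y)\in[2/5,3/5]^2$. There are $\gtrsim_A\gamma^{-7/4}$ sites. The potential

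$$
\phi(x,y)=\sum_ky'_k-\tfrac12|x'|^2
$$

has range $O(R^2)$. Keep the sites whose potentials lie in the most populated unit interval. At least a fraction $\gtrsim R^{-2}$ remains.

**Candidates.** At a retained site, allow every $\mu\in x+\mathcal O(R_0)$ with $|\mu|\le R_0\sqrt{\gamma/q}$. There are $\gtrsim\sqrt{\gamma/q}$ choices. Each gives a slope $m=\mu\lambda_2/\lambda_1\in[-1/10,1/10]$ and a candidate

$$
p=(\lambda_1x,\lambda_2y)-\Gamma\,(m,m^2/2).
$$

For small $q$, all candidates lie in $[1/3,2/3]^2$. Their number satisfies

$$
N\gtrsim_AR^{-2}\gamma^{-5/4}q^{-1/2}
\gtrsim q^{1/(2D-2)}\gamma^{-5/4}q^{-1/2}. \tag{D.1}
$$

**Queries.** Fix a candidate $p=(a,b)$ with data $(x,y,\mu)$. Put

$$
h(u)=u_2-mu_1,\qquad
C=\{u\in X:h(u)\le h(p)+\Gamma/2\},\qquad
f(u)=h(u)-(u_1-a)^2 .
$$

For another candidate $\tilde p$, direct expansion gives

$$
h(\tilde p)-h(p)=\lambda_2\zeta-\frac\Gamma2(\tilde m-m)^2,
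\qquad
\zeta=\tilde y-y-\mu(\tilde x-x). \tag{D.2}
$$

Since $|\mu'|\le2R$, we have $\zeta\in\mathcal O(6R^2)$. Hence either $\zeta=0$ or $|\lambda_2\zeta|\ge\Gamma$. The quadratic term in (D.2) has magnitude at most $\Gamma/50$.

Thus $\tilde p$ survives exactly when $\zeta\le0$, and every candidate is at vertical distance at least $0.48\,\Gamma$ from the threshold line. The origin survives with constant clearance. For large $A$, the correction is $\gamma$-stable.

Also $f(0)\le-1/9$, while $f>0$ on $[1/3,2/3]^2$. This verifies conditions 1 and 2 of Lemma D.1.

**Gaps.** A survivor with data different from $(x,y,\mu)$ falls into one of three cases. The constants here do not depend on $A$.

*A lower line.* If $\zeta<0$, then (D.2) gives $f(p)-f(\tilde p)\ge\Gamma\gtrsim Aq$.

*The same site.* Here $0\ne\tilde\mu-\mu\in\mathcal O(2R_0)$, so $|\tilde m-m|\gtrsim\sqrt{q/\gamma}$. By (D.2), the gap is $\gtrsim\Gamma q/\gamma\gtrsim Aq$.

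*Another site on the same line.* Here $\zeta=0$ and $\tilde x\ne x$. Taking conjugates of $\zeta=0$ gives

$$
\phi(\tilde x,\tilde y)-\phi(x,y)=\tfrac12|x'-\mu'|^2-\tfrac12|\tilde x'-\mu'|^2 .
$$

The left side is at least $-1$. Therefore $|\tilde x'-\mu'|^2\le R_0^2+2$, and $\tilde x-x\in\mathcal O(3R_0)$. The two sites are horizontally separated by $\gtrsim A\sqrt q$. The offsets have size $O(A\gamma)=o(A\sqrt q)$, so the quadratic term of $f$ gives a gap $\gtrsim A^2q$.

For large $A$, all three gaps exceed $A_0q$. In particular, the candidates are distinct. Lemma D.1 and (D.1), with $D$ large in terms of $\eta$, prove the first regime of Theorem 1.

### D.3 Larger margins and a second threshold

**The range $q^{2/3}\le\gamma\le q^{1/2}$.** Use the preceding construction with $\gamma^{3/2}\ge q$ in place of $q$. Then $R=R_0$, there are $\gtrsim\gamma^{-2}$ candidates, and all gaps exceed $A_0q$.

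**The range $\gamma\ge q^{1/2}$.** Take a grid of spacing $\sqrt{A_0q}$ in $[1/3,2/3]^2$, with $C_i=X$ and $f_i(u)=-|u-p_i|^2$. Condition 2 holds because $|p_i-p_j|^2\le2/9\le|p_i|^2$. Lemma D.1 gives $\Omega(q^{-1})$ bits, even without correction. This completes the proof of Theorem 1. ∎

**Two thresholds.** Let $q\le\gamma\le\sqrt q$ and $n\ge q^{-2}$. Place centers $o$ on a grid of spacing $10A\gamma$ in $[2/5,3/5]^2$. At each center use candidates $o+A\gamma\nu$, where the unit vectors $\nu$ have angles in $[\pi/6,\pi/3]$ spaced by $\frac12\sqrt{q/\gamma}$.

Read the candidate $o+A\gamma\nu$ with

$$
C=\{u\in X:u_1\le o_1+5A\gamma,\ u_2\le o_2+5A\gamma\},
\qquad f(u)=\langle\nu,u\rangle .
$$

The correction is $\gamma$-stable. Other candidates at the same center have gap $\gtrsim Aq$, and survivors at other centers have gap at least $5A\gamma$. For large $A$, Lemma D.1 gives $\Omega(\gamma^{-3/2}q^{-1/2})$ bits.
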